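\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Problem}{Problem}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newcommand{\sat}{\mathrm{sat}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bl}{\boldsymbol\lambda}
\newcommand{\one}{\mathbf{1}}
\title{Thresholds of absorbing sets: fixed error patterns of the complete Min-Sum decoder and convergence time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tomasoni, Bellini and Ferrari showed that a saturated Min-Sum decoder corrects an elementary absorbing set whose channel log-likelihood ratios (LLRs) exceed a threshold, assuming that all external messages are saturated to the correct value. In this paper we prove a threshold theorem for the complete saturated Min-Sum decoder, on any Tanner graph and for any set of variable nodes, elementary or not, without that assumption. The threshold is an isoperimetric constant of the unwrapped graph of the set. If the channel LLRs of the set exceed it by $\epsilon\leq1$, the decoder cannot keep the set wrong and its neighbors right, with a-posteriori LLRs of magnitude at least $\beta\leq1$, for more than $O(1/(\epsilon\beta))$ iterations. No smaller threshold has this property. Oscillating error patterns are not excluded. When the external messages are saturated, we prove that any set of $a$ nodes is permanently corrected within $a\lceil4/\epsilon\rceil+1$ iterations if its channel LLRs exceed a second threshold by $\epsilon$. This holds also with scaling or offset, and the order $a/\epsilon$ is optimal for plain Min-Sum. For elementary sets under plain Min-Sum, the second threshold is the largest isoperimetric constant of a subset.
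\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Introduction}

In the error floor region, an iterative decoder for a Low Density Parity Check (LDPC) code often stops on a small set of wrong bits. Such sets are known as \emph{trapping sets} \cite{Rich} or \emph{absorbing sets} (ASs) \cite{Dolecek}. They are usually analyzed by cutting the set out of the Tanner graph and postulating the messages that come from outside. In \cite{Schlegel},\cite{Butler} these messages are estimated by density evolution or simulation. In \cite{ZhangSiegel} they are controlled by a separation hypothesis on the graph, with no channel errors outside the set. In \cite{Hatami} all external inputs are allowed, and the result is a lower bound on the error rate.

In \cite{TBF}, Tomasoni, Bellini and Ferrari consider Min-Sum (MS) decoding with messages saturated to $\pm1$. They assume that the AS is elementary, that its variable nodes have degree three, and that every external message equals $+1$. They define a threshold $\tau$ by a non-linear optimization over equilibria. Their main result \cite[Th.~VI.1]{TBF} is that the messages in the AS reach $+1$ from any initial state when all its channel log-likelihood ratios (LLRs) exceed $\tau$. The proof gives a number of iterations exponential in the size of the AS. Agreement with the complete decoder is supported by simulations.

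Later works treat other degrees \cite{TBF17}, scaled MS and fast threshold evaluation \cite{ITW},\cite{Scaled}, and generalized LDPC codes \cite{GLDPC}. In \cite{Flow} the threshold is interpreted through feedback loops of messages. As far as we know, all of them keep the local model of \cite{TBF}.\footnote{Our account of \cite{TBF17}--\cite{Flow} rests on their abstracts. Detailed comparisons refer to \cite{TBF}.}

In this paper we improve the theorem of \cite{TBF} in three ways.

First, we obtain a threshold for the \emph{complete} MS decoder. To every set $\W$ of variable nodes we associate a number $\theta(\W)$, which is the value of one linear program. Above $\theta(\W)$ the decoder cannot stay on the error pattern $\W$, as long as the a-posteriori LLRs on and next to $\W$ keep a margin from zero. We bound the time it can spend there, independently of the size of $\W$, and show that the threshold is sharp (Theorem~\ref{thm-main}). The graph, the degrees and the external channel LLRs are arbitrary, and $\W$ need not be elementary. For elementary sets in fixed-point arithmetic the margin is automatic. The theorem says that the decoder leaves $\W$. An example shows that it may come back.

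Second, under the hypothesis of \cite{TBF} on external messages, we prove permanent correction of any set of $a$ nodes within $a\lceil4/\epsilon\rceil+1$ iterations, at distance $\epsilon$ above a threshold that extends $\tau$ (Theorem~\ref{thm-time}). Non-elementary sets, scaling and offset are covered. For MS the order $a/\epsilon$ cannot be improved.

Third, for elementary sets under MS and the same hypothesis, we replace the sufficient condition of \cite{TBF} by a necessary and sufficient condition on the whole LLR vector. It gives $\tau=\max_{\W}\theta(\W)$, over the subsets $\W$ of the AS (Theorem~\ref{thm-formula}).

The trees that define $\theta$ are a version, for saturated decoders, of Wiberg's deviations \cite{Wiberg}. It is known that fixed points of max-product algorithms are optimal with respect to tree-shaped perturbations \cite{WF},\cite{WJW}; see \cite{JP} for related results on weighted MS. Those results make assumptions on the limiting behavior of the messages. Our main new step is to derive the tree inequalities from constant \emph{decisions}, while the messages may fluctuate. The use of monotonicity in Section~\ref{sec-conv} comes from \cite{TBF}. Isoperimetric constants play a similar role for the Ising model in an external field \cite{JS}.

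Section~\ref{sec-model} describes the decoder. Section~\ref{sec-trees} defines $\theta$ and constructs equilibria. Section~\ref{sec-const} analyzes trajectories with constant decisions, and Section~\ref{sec-main} derives the threshold theorem for the complete decoder. Section~\ref{sec-conv} treats saturated external messages. Section~\ref{sec-tight} shows that its bounds are tight. Section~\ref{sec-add} gives the linear program and two simple estimates, and Section~\ref{sec-concl} lists open questions.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{System model and definitions}\label{sec-model}

We consider a finite Tanner graph without parallel edges, and the all-zero codeword. We write $N(\cdot)$ for neighborhoods. A variable node (VN) $v$ has degree $d_v$ and channel LLR $\lambda_v\in\mathbb{R}$. The state $\by$ of the decoder consists of the messages $y_{cv}\in[-1,1]$ from check nodes (CNs) to VNs. The initial state is arbitrary. The a-posteriori LLR of $v$ is
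\begin{equation}
p_v=\lambda_v+\sum_{c\in N(v)}y_{cv}\,.
\end{equation}
Let $\sat(x)=\max(-1,\min(x,1))$. For $\mathbf{s}\in[-1,1]^{N(c)}$ let
\begin{equation}
\Phi_v(\mathbf{s})=\prod_{u\neq v}\mathrm{sign}(s_u)\cdot\min_{u\neq v}|s_u|\,.
\end{equation}
Empty products and empty minima equal $1$ throughout. \emph{Activating} the CN $c$ means computing, for all $v\in N(c)$,
\begin{equation}\label{eq-update}
x_{vc}=\sat(p_v-y_{cv}),\qquad y_{cv}\leftarrow\varphi\big(\Phi_v(\mathbf{x}_{c})\big),
\end{equation}
where $\mathbf{x}_c=(x_{uc})_{u\in N(c)}$. For MS, $\varphi$ is the identity. We assume MS everywhere, except in Section~\ref{sub-time}.

In one \emph{iteration} the CNs are partitioned into layers, the layers are processed in turn, and the CNs of a layer are activated simultaneously. The partition may change at every iteration. This includes the parallel and the sequential schedule. An \emph{equilibrium} is a state that no activation changes.

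We shall often use the inequality
\begin{equation}\label{eq-min}
\Phi_v(\mathbf{s})\geq\min_{u\neq v}s_u\,.
\end{equation}
It is clear if $\Phi_v\geq0$. Otherwise some $s_u$ with $u\neq v$ is negative, and $|\Phi_v|\leq|s_u|$. Equality holds in \eqref{eq-min} if any two distinct entries of $\mathbf{s}$ have a non-negative sum, because then at most one entry is negative and it has the least magnitude.

Let $\W$ be a set of VNs. We put $\sigma_v=-1$ for $v\in\W$ and $\sigma_v=1$ otherwise. A CN is \emph{even} or \emph{odd} according to its number of neighbors in $\W$, zero being even. Let $e_v$ and $o_v$ be the numbers of even and odd CNs adjacent to $v$, and
\begin{equation}
g_v=e_v-o_v-2\,.
\end{equation}
All these quantities depend on $\W$. The set $\W$ is an $(a,b)$ AS if it has $a$ VNs and $b$ odd CNs, and $e_v>o_v$ for all $v\in\W$ \cite{Dolecek}. A set is \emph{elementary} if no CN has more than two neighbors in it. We draw an elementary set as a graph on its VNs, with one edge for each CN that joins two of them.

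We denote by $G_{\W}$ the Tanner graph formed by $\W$ and its adjacent CNs. An input equal to $1$ has no effect on $\Phi$. Hence decoding on $G_{\W}$ is the same as fixing to $1$ all messages sent by VNs outside $\W$, as in \cite{TBF}.

\begin{Definition}\label{def-hold}
Let $0<\beta\leq1$. The decoder \emph{holds $\W$ with margin $\beta$} during a run of consecutive iterations if, at the start of the run and after every layer,
\begin{itemize}
\item $p_v\geq\beta$ for every $v\notin\W$ that shares a CN with $\W$;
\item $p_v\leq-\beta$ for every $v\in\W$. If $\W$ is elementary, we only require $p_v\leq0$.
\end{itemize}
\end{Definition}
The definition involves only a-posteriori LLRs, and ignores the VNs farther from $\W$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Trees, threshold definition and equilibria}\label{sec-trees}

\begin{Definition}
A \emph{$\W$-tree} is a finite non-empty tree $T$ with a map $\pi$ from its nodes to the VNs, not necessarily injective, and with labeled edges. An edge $\{i,j\}$ must have $\pi(i)\neq\pi(j)$, and its label is an even CN adjacent to both $\pi(i)$ and $\pi(j)$. Edges that meet at a node have distinct labels. The tree is \emph{inner} if $\pi$ takes values in $\W$.
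\end{Definition}

Let $f_i$ be the number of even CNs adjacent to $\pi(i)$ that label no edge at $i$. Then $\sum_if_i=\sum_ie_{\pi(i)}-2(|T|-1)$. The \emph{cost} of $T$ is
\begin{align}
C(T)&=\sum_{i\in T}\left(\sigma_{\pi(i)}\lambda_{\pi(i)}-o_{\pi(i)}+f_i\right)\label{eq-cost1}\\
&=2+\sum_{i\in T}\left(\sigma_{\pi(i)}\lambda_{\pi(i)}+g_{\pi(i)}\right).\label{eq-cost2}
\end{align}
It is the price of flipping the bits of $T$ in the unwrapped Tanner graph, starting from the pattern $\W$, when a wrong bit $v$ costs $\lambda_v$ and an unsatisfied CN costs $1$.

\begin{Definition}
The \emph{pattern threshold} of a non-empty set $\W$ is
\begin{equation}\label{eq-theta}
\theta(\W)=\inf_{T\ \mathrm{inner}}\frac{2+\sum_{i\in T}g_{\pi(i)}}{|T|}\,.
\end{equation}
\end{Definition}
The numerator is the number of even CNs on the boundary of $T$ minus the number of odd ones, so $\theta$ is an isoperimetric constant. It depends only on $G_{\W}$. If $\lambda_v=t$ on $\W$, all inner trees have non-negative cost iff $t\leq\theta(\W)$. For an AS we have $g_v\geq-1$, hence $\theta\geq-1$.

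As an example, take a cubic multigraph and insert on every edge $\nu\geq1$ VNs, each with one odd CN. The original nodes have $g_v=1$ and the inserted ones have $g_v=-1$. An inner tree with $n$ original nodes has at most $\nu(2n+1)$ inserted nodes, and this number is attained. Therefore
\begin{equation}\label{eq-subdiv}
\theta=-1+\inf_{n\geq0}\frac{2n+2}{n+\nu(2n+1)}=\frac{1-2\nu}{1+2\nu}\,.
\end{equation}
Two nodes joined by three edges, with $\nu=1$, give a $(5,3)$ AS with $\theta=-1/3$. This is the threshold reported in \cite{TBF} for a $(5,3)$ AS.

\begin{Theorem}\label{thm-equil}
If every $\W$-tree has cost at least $\gamma\geq0$, there is an equilibrium with $\sigma_vp_v\geq\gamma$ for all VNs $v$.
\end{Theorem}
\begin{IEEEproof}
Let $P_u\geq\gamma$ be the infimum of $C(T)$ over the trees with a root mapped to $u$. For an even $c\in N(u)$, let $\xi_{uc}\geq-1$ be the infimum of $C(T)-1$ over those of them that have no edge labeled $c$ at the root. Put
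\begin{equation}\label{eq-eta}
\eta_{cu}=\min\Big(1,\min_{v\in N(c)\setminus u}\xi_{vc}\Big).
\end{equation}
At the root, each even CN is either unused, and then contributes $1$ to \eqref{eq-cost1}, or leads to a subtree $T'$, and then contributes $C(T')-1$. These choices are independent, so
\begin{equation}\label{eq-dp}
P_u=\sigma_u\lambda_u-o_u+\!\!\sum_{c\in N(u)\ \mathrm{even}}\!\!\eta_{cu},\qquad\xi_{uc}=P_u-\eta_{cu}.
\end{equation}
Define $\sigma_uy_{cu}=\eta_{cu}$ for even $c$ and $\sigma_uy_{cu}=-1$ for odd $c$. Then $\sigma_up_u=P_u$.

Fix $c$ and let $s_u=\sigma_ux_{uc}$. Activating $c$ sets $\sigma_uy_{cu}$ to $\Phi_u(\mathbf{s})$ if $c$ is even, and to $-\Phi_u(\mathbf{s})$ if $c$ is odd. For odd $c$ we have $s_u=\sat(P_u+1)=1$, so nothing changes. For even $c$ we have $s_u=\min(1,\xi_{uc})$. If $v\neq u$, then $\xi_{uc}\geq-\eta_{cu}\geq-s_v$, and thus $s_u+s_v\geq0$. Equality holds in \eqref{eq-min}, and $\Phi_u(\mathbf{s})=\eta_{cu}$.
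\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Trajectories with constant decisions}\label{sec-const}

In this Section we prove a converse of Theorem~\ref{thm-equil} for arbitrary trajectories. The map $\Phi$ is not monotone, so the treatment of limit cycles in \cite{TBF} does not apply to the complete decoder. We study instead one CN at a time, using the fact that \eqref{eq-update} subtracts its previous outputs from its next inputs.

Fix $\W$, a CN $c$ and a run of iterations $1,\ldots,K$. For $i\in N(c)$, let $q_i^{(k)}=\sigma_ip_i$ and $s_i^{(k)}=\sigma_ix_{ic}$ be the values read when $c$ is activated in iteration $k$. Let $r_i^{(k)}=\sigma_iy_{ci}$ be the value written, and $r_i^{(0)}$ the initial one. Assume that all $q_i^{(k)}$ are non-negative. Then the lower saturation is inactive, and
\begin{equation}\label{eq-cn}
s_i^{(k)}=\min\big(1,q_i^{(k)}-r_i^{(k-1)}\big),\quad r_i^{(k)}=\pm\Phi_i(\mathbf{s}^{(k)}),
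\end{equation}
with the plus sign iff $c$ is even. For $0<\beta\leq1$ we set
\begin{equation}
J=2\lceil2/\beta\rceil\,.
\end{equation}

At odd CNs, the saturation assumed in \cite{TBF} follows from the decisions.

\begin{Theorem}\label{thm-odd}
Let $c$ be odd and $v\in N(c)$. Suppose that, throughout the run, $q_v\geq0$ and $q_i\geq\beta$ for $i\neq v$. Then $r_v^{(k)}=-1$ for $J\leq k\leq K$.
\end{Theorem}
\begin{IEEEproof}
Let $\ell_k=\min_i(-r_i^{(k)})$. By \eqref{eq-cn}, $s_i^{(k+1)}\geq\ell_k$ for all $i$, so $\ell_{k+1}\geq\ell_k$ by \eqref{eq-min}. Put $m=\min(1,\ell_k+\beta)$. For $i\neq v$, both $s_i^{(k+1)}$ and $s_i^{(k+2)}$ are at least $m$. Hence $s_v^{(k+2)}\geq-r_v^{(k+1)}\geq m$ as well, and $\ell_{k+2}\geq m$. Since $\ell_0\geq-1$, we get $\ell_k=1$ for $k\geq J$.
\end{IEEEproof}

At even CNs the external messages need not saturate, and may have the wrong sign. Still, the CN cannot give $v$ more support than $u$ has recently supplied.

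\begin{Theorem}\label{thm-even}
Let $c$ be even and let $u,v\in N(c)$ be distinct. Suppose that, throughout the run, $q_u,q_v\geq0$ and $q_i\geq\beta$ for $i\notin\{u,v\}$. Then
\begin{equation}
r_v^{(k)}\leq\max_{k-J<j\leq k}s_u^{(j)},\qquad J\leq k\leq K.
\end{equation}
\end{Theorem}
\begin{IEEEproof}
Let $M$ be the maximum and $M^+=\max(M,0)$, and assume $r_v^{(k)}>M$. For $w\in N(c)\setminus\{u,v\}$ and $k-J<j\leq k$, call $(w,j)$ \emph{bad} if
\begin{equation}
s_u^{(j)}<-M^+\quad\text{and}\quad s_w^{(j)}<-M^+.
\end{equation}
We use the following sign rule: if all inputs at time $j$ are non-zero, $r_u^{(j)}r_w^{(j)}$ has the sign of $s_u^{(j)}s_w^{(j)}$.

We first find a bad pair with $j\geq k-1$. Suppose $M\geq0$. As $r_v^{(k)}>M$, all $s_i^{(k)}$ with $i\neq v$ have magnitude larger than $M$, and an even number of them are negative. Since $s_u^{(k)}\leq M$, it is one of the negative ones. Any other negative one gives a bad pair $(w,k)$.

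Suppose $M<0$, so that $s_u^{(k)},s_u^{(k-1)}\leq-|M|$. Some $w\notin\{u,v\}$ has $s_w^{(k)}<|M|$, for otherwise $r_v^{(k)}\leq M$. By \eqref{eq-cn}, $r_u^{(k-1)}\geq-s_u^{(k)}\geq|M|$. Thus all inputs at time $k-1$ have magnitude at least $|M|$. If $s_w^{(k-1)}$ were positive, the sign rule would give $r_w^{(k-1)}\leq-|M|$, and \eqref{eq-cn} would give $s_w^{(k)}\geq|M|$. Hence $s_w^{(k-1)}<0$, and $(w,k-1)$ is bad.

We now go backwards in time. Let $(w,j)$ be bad, with $j-1>k-J$. By \eqref{eq-cn} and the definition of $\Phi$,
\begin{align}
|s_w^{(j-1)}|&\geq r_u^{(j-1)}\geq|s_u^{(j)}|>M^+,\\
|s_u^{(j-1)}|&\geq r_w^{(j-1)}\geq|s_w^{(j)}|+\beta>M^+.
\end{align}
In particular all inputs at time $j-1$ are non-zero. Since $s_u^{(j-1)}\leq M^+$, this input is negative, and by the sign rule so is $s_w^{(j-1)}$. Therefore $(w,j-1)$ is bad, and $|s_u|+|s_w|$ is larger by at least $\beta$ at time $j-1$ than at time $j$.

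This step can be taken at least $J-2\geq\lceil2/\beta\rceil$ times. The sum starts positive, so it ends above $2$. This contradicts $|s_u|,|s_w|\leq1$.
\end{IEEEproof}

The two results can be chained along a tree. We say that a rooted tree has $L$ \emph{levels} if the largest distance from its root is $L-1$.

\begin{Theorem}\label{thm-tree}
Let $T$ be a $\W$-tree with at most $L$ levels, whose root is mapped to $v_0$. Consider a run of $K\geq LJ$ iterations, and suppose that either
\begin{enumerate}
\item $T$ is inner and the decoder holds $\W$ with margin $\beta$, or
\item $\sigma_vp_v\geq\beta$ for all VNs throughout the run.
\end{enumerate}
Then $0\leq\sigma_{v_0}p_{v_0}\leq C(T)$ at the end of the run.
\end{Theorem}
\begin{IEEEproof}
In both cases Theorem~\ref{thm-odd} applies to every $\pi(i)$ and its odd CNs, and Theorem~\ref{thm-even} applies to every edge of $T$. For elementary $\W$ in the first case, this is because the other neighbors of these CNs lie outside $\W$.

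For a node $i$ with $\pi(i)=u$, define recursively
\begin{equation}
C_i=\sigma_u\lambda_u-o_u+f_i+\sum_{j\ \text{child of}\ i}C_j\,.
\end{equation}
At the root this is $C(T)$. Let $i$ be another node, whose subtree has $h$ levels. Let $c$ label the edge to its parent, and let the parent be mapped to $v$. We claim that the value of $\sigma_vy_{cv}$ written in any iteration $k\geq(h+1)J$ is at most $C_i$.

We use induction on $h$. In any iteration $k>hJ$, every stored message was written in iteration $k-1$ or $k$, hence in iteration $hJ$ or later. So $\sigma_uy_{c'u}=-1$ for odd $c'$, by Theorem~\ref{thm-odd}. If $c'$ leads to a child $j$, then $\sigma_uy_{c'u}\leq C_j$ by induction. Each of the $f_i$ unused even CNs contributes at most $1$. By \eqref{eq-cn}, $\sigma_ux_{uc}\leq C_i$ in all iterations $k>hJ$. Theorem~\ref{thm-even} now proves the claim.

The children of the root have subtrees with at most $L-1$ levels. After iteration $K$ the same three bounds therefore hold at the root, and their sum gives $\sigma_{v_0}p_{v_0}\leq C(T)$.
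\end{IEEEproof}

Theorems~\ref{thm-equil} and~\ref{thm-tree} together describe exactly the channel outputs for which the decoder can stay on a given word with a given margin.

\begin{Corollary}
For any Tanner graph, $\W$, $\bl$ and $0<\beta\leq1$, the following are equivalent:
\begin{enumerate}
\item some trajectory has $\sigma_vp_v\geq\beta$ for all VNs, at all times from some iteration on;
\item every $\W$-tree has cost at least $\beta$;
\item some equilibrium has $\sigma_vp_v\geq\beta$ for all VNs.
\end{enumerate}
\end{Corollary}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Behavior of the complete decoder above threshold}\label{sec-main}

We can now prove the main result.

\begin{Theorem}\label{thm-main}
Let $\W$ be a non-empty set of VNs in any Tanner graph, decoded by MS. Let $\epsilon>0$ and $0<\beta\leq1$.
\begin{enumerate}
\item If $\lambda_v\geq\theta(\W)+\epsilon$ for all $v\in\W$, the decoder cannot hold $\W$ with margin $\beta$ for
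\begin{equation}\label{eq-dwell}
2\left\lceil\frac{2}{\beta}\right\rceil\left(\left\lfloor\frac{2}{\epsilon}\right\rfloor+1\right)
\end{equation}
consecutive iterations, whatever the other channel LLRs, the initial state and the schedule.
\item If $\lambda_v\leq\theta(\W)-\beta$ on $\W$ and $\lambda_v\geq d_v+1$ outside $\W$, some equilibrium holds $\W$ with margin $\beta$. For elementary $\W$, the condition on $\W$ can be relaxed to $\lambda_v\leq\theta(\W)$.
\end{enumerate}
\end{Theorem}
\begin{IEEEproof}
For the first part, let $L=\lfloor2/\epsilon\rfloor+1$, so that $\epsilon-2/L>0$. By \eqref{eq-theta}, some inner tree $T$ has ratio smaller than $\theta(\W)+\epsilon-2/L$. By \eqref{eq-cost2},
\begin{equation}
C(T)<-2|T|/L\,.
\end{equation}
We make $T$ shallow by the shifting argument of \cite{Baker}. Root $T$ anywhere, and group its edges by their depth modulo $L$. One of the $L$ groups has at most $|T|/L$ edges. Deleting them splits $T$ into inner trees with at most $L$ levels each. By \eqref{eq-cost2}, each deletion raises the total cost by $2$, so the total stays negative. Hence one piece has negative cost. By Theorem~\ref{thm-tree}, $\W$ cannot be held for $LJ$ iterations, and $LJ$ equals \eqref{eq-dwell}.

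For the second part, let $\gamma=\beta$, or $\gamma=0$ in the elementary case. Every tree of $G_{\W}$ is inner and has cost at least $\gamma|T|\geq\gamma$. Theorem~\ref{thm-equil} gives an equilibrium of $G_{\W}$ with $p_v\leq-\gamma$. In the complete graph, a VN outside $\W$ has $p_v\geq1$ and sends $+1$ in every state. So we obtain an equilibrium by keeping the messages that enter $\W$, and setting the others to the values computed by their CNs.
\end{IEEEproof}

In \cite{TBF} it is proposed to deactivate ASs by clipping the channel LLRs to $\pm L_{ch}$. Taking $\beta=1/Q$ above gives a guarantee for this method in a complete fixed-point decoder.

\begin{Corollary}\label{cor-fixed}
Let all LLRs and messages be multiples of $1/Q$, with $Q\in\mathbb{N}$, and let $|\lambda_v|\leq L_{ch}$. Let $\W$ be elementary, with $\epsilon=-L_{ch}-\theta(\W)>0$. Then the set $\{v:p_v\leq0\}$ cannot remain equal to $\W$ throughout $4Q(\lfloor2/\epsilon\rfloor+1)$ iterations. The same holds for non-elementary $\W$, for runs in which no $p_v$ with $v\in\W$ is zero.
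\end{Corollary}

The conclusion of Theorem~\ref{thm-main} cannot be strengthened to permanent correction, even if all other bits are always right. Consider the Tanner graph of the example \eqref{eq-subdiv} with two original nodes joined by three edges and $\nu=2$. Use the parallel schedule and $\bl=-\frac35\one$. Let the six messages leaving the original nodes start at $-1$, and all others at $+1$. Along each path the negative message becomes $-3/5$ and then $-1/5$. The original nodes then have $p_v=-6/5$ and send $-1$ again. The inserted nodes always have $p_v\geq2/5$. The two original nodes form a set with $\theta=-3$, yet they are wrong at every third iteration.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Convergence with saturated external messages}\label{sec-conv}

To obtain permanent correction of a non-empty set $\D$ of $a$ VNs, we return to the hypothesis of \cite{TBF}:
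\begin{itemize}
\item[(S)] every VN outside $\D$ always sends $+1$ to the CNs adjacent to $\D$.
\end{itemize}

\subsection{Number of iterations}\label{sub-time}

Here $\varphi:[-1,1]\to[-1,1]$ is any non-decreasing map. Examples are $\varphi(x)=\alpha x$ for scaled MS and $\varphi(x)=\mathrm{sign}(x)\max(|x|-\alpha,0)$ for offset MS, with $0<\alpha<1$. On the messages that enter $\D$ we define the \emph{lower system}
\begin{equation}\label{eq-lower}
F_{\bl}(\by)_{cv}=\varphi\Big(\min_{u}\,\sat\Big(\lambda_u+\!\!\sum_{c'\in N(u)\setminus c}\!\!y_{c'u}\Big)\Big),
\end{equation}
where $u$ ranges over $(N(c)\cap\D)\setminus v$. Under (S), it bounds the true update from below, by \eqref{eq-min}. If $\D$ is elementary, it is the true update.

The map $F_{\bl}(\by)$ is non-decreasing in $\by$ and in $\bl$. By Tarski's theorem \cite{Tarski} it has a least fixed point $\by^*(\bl)$, and
\begin{equation}\label{eq-tarski}
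F_{\bl}(\by)\leq\by\quad\Longrightarrow\quad\by^*(\bl)\leq\by\,.
\end{equation}
It follows that $\by^*(\bl)$ and its a-posteriori LLRs $p_v^*(\bl)$ are non-decreasing in $\bl$.

\begin{Definition}
The \emph{convergence threshold} of $\D$ is
\begin{equation}
\tau_\varphi(\D)=\sup\Big\{t:\ \min_{v\in\D}p_v^*(t\one)\leq0\Big\}.
\end{equation}
For MS we write $\tau(\D)$.
\end{Definition}

\begin{Theorem}\label{thm-time}
Assume (S), and $\lambda_v\geq\tau_\varphi(\D)+\epsilon$ on $\D$, with $\epsilon>0$. For every initial state and schedule, all VNs of $\D$ have $p_v>0$ after every iteration
\begin{equation}\label{eq-time}
k\geq a\lceil4/\epsilon\rceil+1\,.
\end{equation}
More precisely, the messages entering $\D$ are then at least $\by^*(t'\one)$ for some $t'$ with $\tau_\varphi(\D)<t'<\tau_\varphi(\D)+\epsilon$.
\end{Theorem}
\begin{IEEEproof}
Put $t=\tau_\varphi(\D)+\epsilon$. Let $\hat\by^{(0)}=-\one$ and $\hat\by^{(k+1)}=F_{t\one}(\hat\by^{(k)})$, and let $\hat p_v^{(k)}=t+\sum_c\hat y_{cv}^{(k)}$. These sequences are non-decreasing. If the true messages are at least $\hat\by^{(k)}$, every activation writes values at least $\hat\by^{(k+1)}\geq\hat\by^{(k)}$. By induction, the true messages are at least $\hat\by^{(k)}$ after iteration $k$.

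Let $n=\lceil4/\epsilon\rceil$. The points $-2+j\epsilon$, $j=1,\ldots,n$, cut the real line into $n+1$ intervals, each point belonging to the interval on its right. Each $\hat p_v^{(k)}$ changes interval at most $n$ times. So for some $k\leq an$ none of them changes interval between $k$ and $k+1$. For this $k$ there is $\epsilon'\in(0,\epsilon)$ such that every $u\in\D$ satisfies one of
\begin{equation*}
\hat p_u^{(k)}\geq2,\quad\ \hat p_u^{(k+1)}-\epsilon'\leq-2,\quad\ \hat p_u^{(k+1)}-\epsilon'\leq\hat p_u^{(k)}.
\end{equation*}
In each case, for all $c\in N(u)$,
\begin{equation}
\sat\big(\hat p_u^{(k+1)}-\epsilon'-\hat y_{cu}^{(k+1)}\big)\leq\sat\big(\hat p_u^{(k)}-\hat y_{cu}^{(k)}\big).
\end{equation}
Indeed, the right side is $1$ in the first case, the left side is $-1$ in the second, and the arguments are ordered in the third. With $t'=t-\epsilon'$ we get
\begin{equation}
F_{t'\one}(\hat\by^{(k+1)})\leq F_{t\one}(\hat\by^{(k)})=\hat\by^{(k+1)}.
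\end{equation}
By \eqref{eq-tarski}, $\hat\by^{(k+1)}\geq\by^*(t'\one)$. Since $t'>\tau_\varphi(\D)$, all $p_v^*(t'\one)$ are positive.
\end{IEEEproof}

\subsection{An exact condition for elementary sets}

We return to MS and compare the two thresholds.

\begin{Theorem}\label{thm-formula}
For every $\D$,
\begin{equation}\label{eq-formula}
\tau(\D)\geq\max_{\emptyset\neq\W\subseteq\D}\theta(\W)\,.
\end{equation}
If $\D$ is elementary, equality holds. In that case, under (S) and for any $\bl$, the following are equivalent:
\begin{enumerate}
\item from every initial state, $p_v>0$ on $\D$ after all sufficiently late iterations;
\item every non-empty $\W\subseteq\D$ has an inner $\W$-tree with negative cost.
\end{enumerate}
\end{Theorem}
\begin{IEEEproof}
Call a non-empty $\W\subseteq\D$ \emph{stable} if all its inner trees have non-negative cost. Let $\D$ be arbitrary and $\W$ stable. Theorem~\ref{thm-equil} gives an equilibrium of $G_{\W}$ with $p_v\leq0$. Extend it to a vector $\by$ by setting $y_{cv}=1$ for $v\in\D\setminus\W$. For $v\in\W$, the minimum in \eqref{eq-lower} is at most the minimum restricted to $u\in\W$, which is at most $y_{cv}$ by \eqref{eq-min}. So $F_{\bl}(\by)\leq\by$, and \eqref{eq-tarski} gives $p_v^*(\bl)\leq0$ on $\W$. The choice $\bl=\theta(\W)\one$ proves \eqref{eq-formula}.

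Now let $\D$ be elementary, so that $\by^*(\bl)$ is an equilibrium of $G_{\D}$. Suppose that $\W=\{v\in\D:p_v^*(\bl)\leq0\}$ is not empty. This set is elementary, and the equilibrium holds it forever with some margin. By Theorem~\ref{thm-tree}, $\W$ is stable. Thus $\min_vp_v^*(\bl)\leq0$ iff a stable set exists. For $\bl=t\one$ this gives equality in \eqref{eq-formula}.

If a stable set exists, the initial state $\by^*(\bl)$ violates the first statement. If none exists, all $p_v^*(\bl)$ are positive. The iterates of the continuous map $F_{\bl}$ from $-\one$ increase to $\by^*(\bl)$, and they bound every trajectory from below, as in the proof of Theorem~\ref{thm-time}. The first statement follows.
\end{IEEEproof}

In \cite{TBF} success means that all messages reach $+1$. The next result shows that this is equivalent to our notion.

\begin{Theorem}\label{thm-same}
Let $\D$ be an AS with all $d_v\geq3$. Under the hypotheses of Theorem~\ref{thm-time} with MS, all messages entering $\D$ equal $1$ after every iteration that satisfies \eqref{eq-time}. If $\D$ is elementary with all $d_v=3$, then $\tau(\D)$ is the threshold of \cite{TBF}.
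\end{Theorem}
\begin{IEEEproof}
We claim that, for $t\geq-1$, we have $\by^*(t\one)=\one$ iff all $p_v^*(t\one)$ are positive. If $\by^*=\one$, then $p_v^*=t+d_v>0$. For the converse, put $\mathbf{z}=(\one-\by^*)/2$ and $\mu_u=(t+d_u-2)/2\geq0$. The fixed point equation becomes
\begin{equation}\label{eq-z}
z_{cv}=\max_u\Big[\sum_{c'\in N(u)\setminus c}z_{c'u}-\mu_u\Big]_0^1,
\end{equation}
where the brackets clip to $[0,1]$ and an empty maximum is $0$. Suppose that the largest entry $m$ of $\mathbf{z}$ is positive. Since $\mu_u/m\geq\mu_u$, the vector $\mathbf{z}/m$ satisfies \eqref{eq-z} with $\leq$ in place of equality. By \eqref{eq-tarski}, $\mathbf{z}/m\leq\mathbf{z}$, so $m=1$. Thus some $u$ sends $-1$ to some $c$, and $p_u^*\leq-1+y^*_{cu}\leq0$. This proves the claim.

By \eqref{eq-formula}, $\tau(\D)\geq\theta(\D)\geq-1$. The claim then gives $\by^*(t'\one)=\one$ in Theorem~\ref{thm-time}.

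The threshold of \cite{TBF} is the largest value of $\min(\bl)$ for which $G_{\D}$ has an equilibrium other than $\one$. By monotonicity, it is the largest $t$ with $\by^*(t\one)\neq\one$. It is at least $-1$ \cite[Cor.~III.1]{TBF}, so by the claim it equals $\tau(\D)$.
\end{IEEEproof}

Hence \cite[Th.~VI.1]{TBF} is a special case of Theorems~\ref{thm-time} and~\ref{thm-same}. Moreover, if an AS is deactivated in the sense of \cite{TBF}, that is, if $\tau(\D)<-L_{ch}$, then Corollary~\ref{cor-fixed} applies to each of its non-empty subsets, in every code that contains it.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Tightness of the convergence bounds}\label{sec-tight}

\subsection{Absorbing sets that are corrected slowly}

Take hexagons $H_1,\ldots,H_m$, with $m\geq2$, and call their nodes alternately \emph{lower} and \emph{upper}. For $j<m$, match the three upper nodes of $H_j$ with the three lower nodes of $H_{j+1}$. Join one more node, the \emph{apex}, to the upper nodes of $H_m$. Give one odd CN to each lower node of $H_1$. The result is an elementary $(6m+1,3)$ AS $\D_m$ with all $d_v=3$.

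\begin{Theorem}
We have $\tau(\D_m)=0$. Assume (S), the parallel schedule, the initial state $-\one$ and $\bl=\epsilon\one$ with $0<\epsilon\leq1/4$. Then the apex is wrong after each of the first $(m-1)\lfloor1/(4\epsilon)\rfloor$ iterations.
\end{Theorem}
\begin{IEEEproof}
We first show that $\theta(\W)\leq0$ for every non-empty $\W\subseteq\D_m$. Here $g_v=2e_v-5$, and $e_v$ is the number of neighbors of $v$ in $\W$. If $\W$ is the apex alone, $\theta=-3$. Otherwise let $H_j$ be the first hexagon that meets $\W$. If $H_j\subseteq\W$, its lower nodes have $g_v=-1$ and its upper nodes have $g_v\leq1$. Long paths that wind around $H_j$ then give $\theta\leq0$. If $H_j\not\subseteq\W$, take as $T$ a component of $H_j\cap\W$. It is a path with $n$ nodes, of which $n'\leq(n+1)/2$ are upper. On it $\sum e_v\leq2(n-1)+n'$, so $2+\sum g_v\leq2n'-n-2<0$. By Theorem~\ref{thm-formula}, $\tau(\D_m)\leq0$.

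For $1\leq j<m$ and $\rho\geq0$, let $S(j,\rho)$ be the set of states in which
\begin{itemize}
\item within $H_j$, messages from lower to upper nodes are at most $\rho$, and those from upper to lower nodes are at most $\rho-1$;
\item messages from $H_j$ to $H_{j+1}$ are at most $2\rho$;
\item within $H_{j+1}$, messages from lower to upper nodes are at most $2\rho-1$;
\item all other messages sent by $H_{j+1},\ldots,H_m$ and by the apex equal $-1$.
\end{itemize}
In such a state the apex has $p_v=\epsilon-3<0$.

Before saturation, each new message is $\epsilon$ plus the sum of two old ones. For the four bounded classes, in the order listed, this is at most $\rho+\epsilon$, $\rho-1+\epsilon$, $2\rho+\epsilon$ and $2\rho-1+\epsilon$. For the messages in the last item it is at most $4\rho-2+\epsilon$. So one iteration maps $S(j,\rho)$ into $S(j,\rho+\epsilon)$ whenever $4\rho+\epsilon\leq1$. Also, $S(j,\rho)\subseteq S(j+1,0)$ if $\rho\leq1/2$ and $j+1<m$.

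The initial state lies in $S(1,0)$. We can therefore take $\lfloor1/(4\epsilon)\rfloor$ iterations for each $j=1,\ldots,m-1$, with the apex always wrong. For $\epsilon=0$ the same computation shows that $S(1,0)$ is invariant. It then contains $\by^*(\mathbf{0})$, so $\tau(\D_m)\geq0$.
\end{IEEEproof}

Thus \eqref{eq-time} is optimal up to a constant factor, jointly in $a$ and $\epsilon$, already for the ASs considered in \cite{TBF}.

\subsection{Non-elementary sets}

For non-elementary $\D$, the lower system is only a bound, and $G_{\D}$ might be corrected also below $\tau(\D)$. However, $\tau(\D)$ is the best threshold for a guarantee that holds uniformly over graph covers.

\begin{Theorem}
Let $\D$ be an AS with all $d_v\geq3$. Consider parallel MS decoding on the finite covers of $G_{\D}$, with all channel LLRs equal to $t$. If $t=\tau(\D)+\epsilon$ with $\epsilon>0$, all $p_v$ are positive after $a\lceil4/\epsilon\rceil+1$ iterations, for every cover and initial state. If $t<\tau(\D)$, then for every $K$ some cover and initial state give $p_v\leq0$ at some VN after $K$ iterations.
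\end{Theorem}
\begin{IEEEproof}
The trajectory of the lower system from $-\one$ on a cover is the lift of the one on $G_{\D}$. The proof of Theorem~\ref{thm-time} therefore gives the first claim.

If $t<-1\leq\theta(\D)$, the second claim follows from Theorem~\ref{thm-equil} applied to $G_{\D}$. Let $-1\leq t<\tau(\D)$. After $K$ steps from $-\one$, the lower system has $\hat p_v^{(K)}\leq p_v^*(t\one)\leq0$ for some $v$. This value is evaluated on the computation tree of $v$, whose leaves are initial messages. Every finite graph has finite covers of arbitrarily large girth. In such a cover the leaves are distinct messages and can be set independently.

Descend from the root. Below a kept VN keep all CNs. Below a kept CN that has children, keep one VN that attains the minimum in \eqref{eq-lower}. Set the kept leaves to $-1$ and all other initial messages to $+1$. Since $t+d_u-1\geq1$, the discarded branches carry $+1$ under MS. Each kept CN thus forwards its kept input, if it has one, and MS reproduces the lower system on the kept subtree.
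\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Additional properties}\label{sec-add}

\subsection{A linear program for the pattern threshold}

The infimum in \eqref{eq-theta} can be computed without listing trees. Take a variable $\eta_{cv}$ for each $v\in\W$ and each even $c\in N(v)$.

\begin{Problem}\label{prb-lp}
\begin{align*}
\max_{t,\boldsymbol\eta}\quad&t\\
\text{s.t.}\quad&\eta_{cv}\leq1,\qquad P_v\triangleq-t-o_v+\textstyle\sum_c\eta_{cv}\geq0,\\
&\eta_{cu}+\eta_{cv}\leq P_u\quad\text{for distinct }u,v\in N(c)\cap\W.
\end{align*}
\end{Problem}

\begin{Theorem}\label{thm-lp}
The value of Problem~\ref{prb-lp} is $\theta(\W)$. In particular, $\theta(\W)$ is rational and computable in polynomial time.
\end{Theorem}
\begin{IEEEproof}
For $t=\theta(\W)$, equations \eqref{eq-eta} and \eqref{eq-dp} on $G_{\W}$, with $\bl=t\one$, give a feasible point. Conversely, take a feasible point and a rooted inner tree $T$, and let $\bl=t\one$. In the sum $\sum_iP_{\pi(i)}$, each unused even CN contributes at most $1$. The two terms of an edge of $T$ contribute at most $P_{\pi(j)}$, where $j$ is its child endpoint. By \eqref{eq-cost1},
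\begin{equation}
\sum_iP_{\pi(i)}\leq C(T)+\sum_{j\neq\mathrm{root}}P_{\pi(j)}\,.
\end{equation}
So $C(T)\geq0$ for all inner $T$, and $t\leq\theta(\W)$.
\end{IEEEproof}

\subsection{Thresholds and the ratio $b/a$}

A small ratio $b/a$ is commonly taken as a sign of a harmful AS. The following bounds make this quantitative.

\begin{Theorem}
Every elementary $(a,b)$ AS $\D$ has $\tau(\D)\geq-b/a$. If all its VNs have degree $d\geq3$, then $\theta(\D)\leq d-2-2b/a$.
\end{Theorem}
\begin{IEEEproof}
Let $t=-b/a$. For $\W\subseteq\D$, let $E(\W)$ be $t|\W|$ plus the number of odd CNs of $\W$. As $E(\D)=E(\emptyset)=0$, some non-empty $\W$ minimizes $E$. For $\mathcal{S}\subseteq\W$, the inequality $E(\W\setminus\mathcal{S})\geq E(\W)$ says that $\sum_{v\in\mathcal{S}}(t+o_v)$ is at most the number of edges between $\mathcal{S}$ and $\W\setminus\mathcal{S}$, with $o_v$ referred to $\W$. By Gale's theorem \cite{Gale}, real demands on the nodes of a network can be met by a flow if no set of nodes demands more than the capacity entering it. So there is a flow on the edges of $\W$, with $\eta_{cu}=-\eta_{cv}\in[-1,1]$, such that $\sum_c\eta_{cv}\geq t+o_v$ for all $v$. It is feasible for Problem~\ref{prb-lp}. Hence $\tau(\D)\geq\theta(\W)\geq t$.

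For the second bound, take a feasible point of Problem~\ref{prb-lp} for $\D$. The graph of $\D$ has $(da-b)/2$ edges and minimum degree at least two. Each component contains a cycle, so we can assign to every node $u$ a distinct incident edge. Bound the two terms of that edge by $P_u$, and those of any unassigned edge by $2$. Then
\begin{equation}
\sum_vP_v\leq-at-b+\sum_vP_v+(da-b-2a),
\end{equation}
that is, $t\leq d-2-2b/a$.
\end{IEEEproof}

In particular, the deactivation condition $\tau(\D)<-L_{ch}$ can be met by an elementary AS only if $L_{ch}<b/a$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Conclusions}\label{sec-concl}

The threshold behavior found in \cite{TBF} for a local model is, for fixed error patterns, a property of the complete MS decoder. Above the isoperimetric constant $\theta(\W)$, no pattern $\W$ can be held indefinitely with a positive margin, whatever the rest of the graph. With saturated external messages, correction is permanent after at most $a\lceil4/\epsilon\rceil+1$ iterations, and for elementary sets under MS the condition for correction is known exactly.

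Three questions remain open. We do not know whether the product $1/(\epsilon\beta)$ in \eqref{eq-dwell} is necessary. The proofs of Section~\ref{sec-const} use the absence of attenuation, and do not cover complete scaled or offset decoders. Finally, for a single non-elementary set, we have only located the exact threshold for permanent correction between the two sides of \eqref{eq-formula}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\begin{thebibliography}{20}

\bibitem{Rich}
T.~Richardson, ``Error floors of LDPC codes,'' in \emph{41st Annual Allerton Conf. on Commun., Contr. and Computing}, 2003, pp. 1426--1435.

\bibitem{Dolecek}
L.~Dolecek, Z.~Zhang, V.~Anantharam, M.~Wainwright, and B.~Nikolic, ``Analysis of absorbing sets and fully absorbing sets of array-based LDPC codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~1, pp. 181--201, 2010.

\bibitem{Schlegel}
C.~Schlegel and S.~Zhang, ``On the dynamics of the error floor behavior in (regular) LDPC codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~7, pp. 3248--3264, 2010.

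\bibitem{Butler}
B.~K. Butler and P.~H. Siegel, ``Error floor approximation for LDPC codes in the AWGN channel,'' arXiv:1202.2826.

\bibitem{ZhangSiegel}
X.~Zhang and P.~H. Siegel, ``Quantized iterative message passing decoders with low error floor for LDPC codes,'' arXiv:1212.6465.

\bibitem{Hatami}
H.~Hatami, D.~G.~M. Mitchell, D.~J. Costello, Jr., and T.~E. Fuja, ``Performance bounds and estimates for quantized LDPC decoders,'' arXiv:1911.02762.

\bibitem{TBF}
A.~Tomasoni, S.~Bellini, and M.~Ferrari, ``Thresholds of absorbing sets in Low-Density-Parity-Check codes,'' arXiv:1401.8168, 2014.

\bibitem{TBF17}
A.~Tomasoni, S.~Bellini, and M.~Ferrari, ``Thresholds of absorbing sets in low-density parity-check codes,'' \emph{IEEE Trans. Commun.}, vol.~65, 2017.

\bibitem{ITW}
M.~Ferrari \emph{et al.}, ``Analysis of practical LDPC decoders in Tanner graphs with absorbing sets,'' in \emph{IEEE Information Theory Workshop}, 2017.

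\bibitem{Scaled}
M.~Ferrari \emph{et al.}, ``Thresholds of absorbing sets under scaled Min-Sum LDPC decoding,'' \emph{IEEE Trans. Commun.}, vol.~67, 2019.

\bibitem{GLDPC}
M.~Ferrari, A.~Tomasoni, L.~Barletta, and S.~Bellini, ``Absorbing sets of generalized LDPC codes,'' in \emph{International Zurich Seminar on Information and Communication}, 2018.

\bibitem{Flow}
M.~Ferrari \emph{et al.}, ``Message flow analysis in practical LDPC decoders for the interpretation of absorbing set thresholds,'' 2020, re.public.polimi.it/handle/11311/1183661.

\bibitem{Wiberg}
N.~Wiberg, ``Codes and decoding on general graphs,'' Ph.D. dissertation, Link\"oping University, 1996.

\bibitem{WF}
Y.~Weiss and W.~T. Freeman, ``On the optimality of solutions of the max-product belief-propagation algorithm in arbitrary graphs,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, no.~2, pp. 736--744, 2001.

\bibitem{WJW}
M.~Wainwright, T.~Jaakkola, and A.~Willsky, ``Tree consistency and bounds on the performance of the max-product algorithm and its generalizations,'' \emph{Statistics and Computing}, vol.~14, pp. 143--166, 2004.

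\bibitem{JP}
Y.-Y. Jian and H.~D. Pfister, ``Convergence of weighted min-sum decoding via dynamic programming on trees,'' arXiv:1107.3177.

\bibitem{JS}
J.~Jonasson and J.~E. Steif, ``Amenability and phase transition in the Ising model,'' \emph{J. Theoret. Probab.}, vol.~12, pp. 549--559, 1999.

\bibitem{Baker}
B.~S. Baker, ``Approximation algorithms for NP-complete problems on planar graphs,'' \emph{J. ACM}, vol.~41, no.~1, pp. 153--180, 1994.

\bibitem{Tarski}
A.~Tarski, ``A lattice-theoretical fixpoint theorem and its applications,'' \emph{Pacific J. Math.}, vol.~5, pp. 285--309, 1955.

\bibitem{Gale}
D.~Gale, ``A theorem on flows in networks,'' \emph{Pacific J. Math.}, vol.~7, pp. 1073--1082, 1957.

\end{thebibliography}
\end{document}
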